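\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbf{E}\,}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\M}{\mathrm{M}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{\bf Polynomial Bounds for the Availability Factor without Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short elementary proof, with a smaller constant, of the explicit bound of Veretennikov and Zverkina for the convergence of the availability factor. As in their theorem, the failure intensity is bounded and at least $K_1/(1+s)$, and the repair time has tail at most $(1+s)^{-K_2}$, where $K_1,K_2>3$.
\end{abstract}

\section{Introduction}

A system alternates between working periods, distributed as a random variable $\xi$ with distribution function $F_1$, and repair periods, distributed as $\eta$ with distribution function $F_2$. The lengths of all periods are independent, and each period is closed on the left and open on the right. Write $\bar F_j=1-F_j$. The availability factor $A(t)$ is the probability that the time $t$ falls in a working period.

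The initial state is a pair $X_0=(n_0,x_0)$ with $\bar F_{n_0}(x_0)>0$. It means that at time $0$ the system has been working ($n_0=1$) or under repair ($n_0=2$) for a time $x_0$. The rest of this first period, denoted by $\xi^{(x_0)}$ or $\eta^{(x_0)}$ respectively, exceeds $s$ with probability $\bar F_{n_0}(x_0+s)/\bar F_{n_0}(x_0)$.

By classical renewal theory \cite{As}, if $\xi+\eta$ is non-lattice and has a finite mean, then $A(t)$ tends to
$$
A=\frac{\E\xi}{\E\xi+\E\eta}\,.
$$
Under the assumptions of Section 2, Veretennikov and Zverkina \cite{VZ} gave a bound $|A(t)-A|\le C(1+t)^{-\alpha}$ with a computable constant $C$. They construct a coupling of two Markov processes, estimate the coupling time with the help of a bound on the mean residual renewal time, and integrate over the stationary distribution. Zverkina \cite{Z3} later carried out this scheme for the backward renewal process, using Lorden's inequality. Earlier, Kartashov \cite{Ka} had found explicit power estimates for the renewal equation for certain classes of distributions, including those with an independent exponential component.

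Our aim is to prove the theorem of \cite{VZ}, including its bound on the constant, directly. Let $g$ be the equilibrium density of the cycle $\xi+\eta$. Conditioning on the first failure expresses the error as an average of earlier errors against the density $f_1$ of $\xi$. The same average against $g$ can be computed exactly, and it is small. So we may replace $f_1$ by $f_1-\eps g$. For a suitable $\eps$ this function has $L^1$-norm less than one, and iteration finishes the proof. No coupling, Lorden-type inequality, renewal theorem or ergodic theorem is needed.

The exact formula for the average is a form of the classical fact that the equilibrium delay makes a renewal process stationary \cite[Chapter V]{As}. The closest earlier idea that we know is Zverkina's stationary coupling \cite{Z1,Z2}, which uses the common part of the density of a period and its equilibrium density.\footnote{The polynomial estimates in the arXiv versions of \cite{Z1,Z2} cannot serve as a shortcut here. They assert the rate $t^{-k}$ in total variation under $k$ moments, which is too strong. For cycles with tail $(1+s)^{-4}$ all moments of order $k<4$ are finite, but the age process started from $0$ is at most $t$ at time $t$, while the stationary age exceeds $t$ with probability $(1+t)^{-3}$.} Our last step, an estimate of a geometric sum by Jensen's and Markov's inequalities, follows \cite{VZ}.

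Section 2 fixes the assumptions and the constants, Section 3 states the theorem, and Section 4 proves it.

\section{Assumptions and notations}

\subsection{Assumptions}

As in \cite{VZ}, let $\bar F_1(s)=\exp\left(-\int_0^s\lambda(v)\dd v\right)$, and let there be constants $\Lambda>K_1>3$ and $K_2>3$ with
\begin{equation}\label{hyp}
\frac{K_1}{1+s}\le\lambda(s)\le\Lambda,\qquad \bar F_2(s)\le(1+s)^{-K_2}\qquad(s>0).
\end{equation}
The distribution $F_2$ may have atoms. For the tail of $\xi$ and its density $f_1=\lambda\bar F_1$, condition (\ref{hyp}) gives
\begin{equation}\label{cons}
e^{-\Lambda s}\le\bar F_1(s)\le(1+s)^{-K_1},\qquad f_1(s)\ge\frac{K_1e^{-\Lambda s}}{1+s}\,,\qquad \E\xi\ge\frac1\Lambda\,.
\end{equation}

\subsection{Notations}

\noindent\textbf{1.} Put $K=\min(K_1,K_2)$, $\theta=\xi+\eta$, $\mu=\E\theta$ and $\Theta_0=\E\theta^2/(2\mu)$. Let $\zeta$ have the equilibrium density $g(s)=\Pb\{\theta>s\}/\mu$, $s\ge0$. Thus, for measurable $h\ge0$,
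\begin{equation}\label{zeta}
\mu\,\E h(\zeta)=\E\int_0^\theta h(s)\dd s.
\end{equation}
Random variables that are added together are always taken to be independent.

\medskip
\noindent\textbf{2.} The remaining notation describes the constant of \cite{VZ}. For $\alpha\in(1,K-1)$ and $j=1,2$ let
\begin{gather*}
\M_j=\int_0^\infty\frac{\alpha s^{\alpha-1}\dd s}{(1+s)^{K_j}}\,,\qquad
\M_j^{(x)}=\frac1{\bar F_j(x)}\int_0^\infty\frac{\alpha s^{\alpha-1}\dd s}{(1+s+x)^{K_j}}\,,\\[1ex]
B_0=\begin{cases}2^{\alpha-1}\big(\M_1^{(x_0)}+\M_2\big)&\text{if }n_0=1,\\ \M_2^{(x_0)}&\text{if }n_0=2,\end{cases}\\[1ex]
c_j=\frac{\alpha}{(K_j-\alpha)(K_j-\alpha-1)}\,,\qquad
B_*=\frac{2^{\alpha-1}(c_1+\M_2\,\E\xi)+c_2}{\mu}\,.
\end{gather*}

\noindent\textbf{3.} Fix any $R>\Theta_0$ and any $N>0$ with $(1+NR)^{-K_1}<e^{-\Lambda R}$, and set
\begin{gather*}
q=1-\left(1-\frac{\Theta_0}R\right)\left(e^{-\Lambda R}-\frac1{(1+NR)^{K_1}}\right)\int_0^\infty\frac{K_1e^{-\Lambda s}\dd s}{1+NR+s}\;<1,\\[1ex]
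\Psi(\alpha,X_0)=\sum_{i=0}^\infty(2i+4)^\alpha q^i\,\big(1+B_0+B_*+(i+1)\M_1+i\,\M_2\big).
\end{gather*}
Since $A/\E\xi=(1-A)/\E\eta=1/\mu$, this is the constant $\Psi$ of \cite{VZ}.\footnote{In the formula printed there, the sum is closed before the last factor, although that factor contains $i$. We let the sum cover both factors, as in the proof in \cite{VZ}. Theorem 1 also holds if the $i$ in the last factor is given any fixed value $i\ge0$.}

\section{Main result}

\textbf{Theorem 1.} {\it Assume (\ref{hyp}) with $\Lambda>K_1>3$ and $K_2>3$. For every initial state $X_0$, every $\alpha\in(1,K-1)$ and all $t\ge0$,
$$
|A(t)-A|\le\frac{C(\alpha,X_0)}{(1+t)^\alpha}\,,
$$
where}
$$
C(\alpha,X_0)=(1+B_0+B_*+\M_1)\sum_{i=0}^\infty(2i+3)^\alpha q^i<\Psi(\alpha,X_0).
$$

\section{Proof}

\subsection{\emph{Two averages}}

For $t\ge0$ let $a_1(t)$ and $a_2(t)$ be the availability factors of systems that begin with a full working period and a full repair period, respectively. Put $a_2(t)=1$ for $t<0$. Then for $t\ge0$
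\begin{equation}\label{aver}
\E a_2(t-\xi)=a_1(t),\qquad \big|\E a_2(t-\zeta)-A\big|\le\Pb\{\zeta>t\}.
\end{equation}
The equality follows by conditioning on the first failure. For the inequality, let $b=1-a_2$, which vanishes on the negative axis. Conditioning on the first cycle gives $\bar F_2(s)=b(s)-\E b(s-\theta)$ for $s\ge0$. Integrating over $[0,t]$ and using (\ref{zeta}), we get
$$
\int_0^t\bar F_2(s)\dd s=\E\int_{t-\theta}^tb(s)\dd s=\mu\,\E b(t-\zeta).
$$
As $\int_0^\infty\bar F_2(s)\dd s=\mu(1-A)$, this says that $\E a_2(t-\zeta)-A=\mu^{-1}\int_t^\infty\bar F_2(s)\dd s$. Since $0\le\bar F_2/\mu\le g$, (\ref{aver}) follows.

\subsection{\emph{Subtracting the equilibrium density}}

Let
$$
\eps=\frac{K_1e^{-\Lambda R}}{\Lambda(1+R)}\,,\qquad \rho=\int_0^\infty|f_1(s)-\eps g(s)|\dd s.
$$
By (\ref{cons}), $g\le1/\mu\le\Lambda$, and so $f_1\ge\eps\Lambda\ge\eps g$ on $(0,R]$. Beyond $R$ we use $|f_1-\eps g|\le f_1+\eps g$. By (\ref{zeta}) and the inequality $(\theta-R)^+\le\theta^2/(4R)$, we have $\Pb\{\zeta>R\}=\E(\theta-R)^+/\mu\le\Theta_0/(2R)$. Therefore
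\begin{equation}\label{rho}
0<1-\eps\le\rho\le1-\eps+2\eps\,\Pb\{\zeta>R\}\le1-\eps\left(1-\frac{\Theta_0}R\right)\le q.
\end{equation}
For the last step, note that $(1+NR)^{-K_1}<e^{-\Lambda R}\le(1+R)^{-K_1}$ forces $N>1$, so the integral in the definition of $q$ is at most $K_1/(\Lambda(1+R))$.

Let $Y$ be a random variable with density $|f_1-\eps g|/\rho$.

\subsection{\emph{Iteration}}

Put $u(t)=|a_1(t)-A|$ for $t\ge0$ and $u(t)=1$ for $t<0$. For the system started from $X_0$, let $D$ be the end of the first repair: $D=\xi^{(x_0)}+\eta$ if $n_0=1$, and $D=\eta^{(x_0)}$ if $n_0=2$. Condition on the end of the first repair, and bound the error by $1$ when this time exceeds $t$. This gives
\begin{equation}\label{delay}
|a_2(t)-A|\le\E u(t-\eta)\quad(t\in\mathbb R),\qquad |A(t)-A|\le\E u(t-D)\quad(t\ge0).
\end{equation}
For $t\ge0$, the equality in (\ref{aver}) can be written as
$$
a_1(t)-A=\eps\big(\E a_2(t-\zeta)-A\big)+\int_0^\infty\big(a_2(t-s)-A\big)\big(f_1(s)-\eps g(s)\big)\dd s.
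$$
Hence, by (\ref{aver}) and (\ref{delay}),
$$
u(t)\le\eps\,\Pb\{\zeta>t\}+\rho\,\E u(t-Y-\eta).
$$
This also holds for $t<0$, where it reads $1\le\eps+\rho$. Substitute the inequality into itself repeatedly. Since $u\le1$, the remainder after $n$ steps is at most $\rho^n$, which tends to $0$. With (\ref{delay}) we obtain
\begin{equation}\label{series}
|A(t)-A|\le\eps\sum_{i=0}^\infty\rho^i\,\Pb\{T_i>t\},\qquad T_i=D+\zeta+\sum_{k=1}^i(Y_k+\eta_k),
\end{equation}
where $Y_k$ and $\eta_k$ are independent copies of $Y$ and $\eta$.

\subsection{\emph{Completion of the proof}}

It remains to bound the moments of the summands of $T_i$. The tail bounds in (\ref{hyp}) and (\ref{cons}), together with $(x+y)^\alpha\le2^{\alpha-1}(x^\alpha+y^\alpha)$, give
$$
\E D^\alpha\le B_0,\qquad \E\xi^\alpha\le\M_1,\qquad \E\eta^\alpha\le\M_2\le\int_0^\infty\frac{\alpha s^{\alpha-1}\dd s}{(1+s)^{\alpha+1}}=1.
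$$
They also give $\int_0^\infty s^\alpha\bar F_j(s)\dd s\le\int_0^\infty s(1+s)^{\alpha-1-K_j}\dd s=c_j/\alpha\le c_j$. So by (\ref{zeta}),
$$
\E\zeta^\alpha=\frac1\mu\,\E\left(\int_0^\eta s^\alpha\dd s+\int_0^\xi(s+\eta)^\alpha\dd s\right)\le B_*.
$$
Finally, $\Lambda R>\Lambda\Theta_0\ge\Lambda\mu/2\ge1/2$, so $\eps<e^{-1/2}<2/3$ and $\rho>1/3$. Thus
$$
\eps\,\E Y^\alpha\le\frac\eps\rho\,\big(\E\xi^\alpha+\eps\,\E\zeta^\alpha\big)\le2(\M_1+B_*).
$$

The sum $1+T_i$ has $2i+3$ terms. By Markov's and Jensen's inequalities,
\begin{align*}
\eps(1+t)^\alpha\,\Pb\{T_i>t\}\le\eps\,\E(1+T_i)^\alpha
&\le(2i+3)^{\alpha-1}\big(1+B_0+B_*+i(2\M_1+2B_*+1)\big)\\
&\le(2i+3)^\alpha(1+B_0+B_*+\M_1).
\end{align*}
Inserting this in (\ref{series}) and using $\rho\le q$ gives $(1+t)^\alpha|A(t)-A|\le C(\alpha,X_0)$. Since $0<q<1$, the series for $C(\alpha,X_0)$ and $\Psi(\alpha,X_0)$ converge, and the first is strictly smaller term by term. \qed

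\medskip
\textbf{Remark.} Under the same assumptions, (\ref{series}) also gives the endpoint rate $\alpha=K-1$, with a different constant. Each of $D,\zeta,Y,\eta$ has tail at most $c(1+s)^{1-K}$ for some finite $c$. If $T_i>t$, then one of its $2i+2$ summands exceeds $t/(2i+2)$. Hence
$$
|A(t)-A|\le\frac{c\,\eps}{(1+t)^{K-1}}\sum_{i=0}^\infty(2i+2)^K\rho^i.
$$

\end{document}
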